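# The Complexity and the Continuum Limit of Leapfrog for Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leapfrog algorithm of Kaya and Noakes improves a feasible trajectory by re-optimizing it on short overlapping time intervals. It is observed to be slow when the number $q$ of subdivisions is large. We determine how slow, for the parallel form of the algorithm with equal subdivisions and exactly solved subproblems. The system is control-affine, the cost is quadratic in an unconstrained control, and the end points and terminal time are fixed. We assume that trajectories of bounded cost stay bounded, and that the Lie brackets generate a flag of constant ranks and length $r$. Suppose that the linearized system generates this flag at every control value, or that the problem is a fat sub-Riemannian one. Then, for almost every target, the worst-case number of iterates farther than $\varepsilon$ from the critical trajectories has exact order $q^{2r}\log(1/\varepsilon)$. The upper bound needs neither a good initial trajectory nor uniqueness of local solutions. We also identify the limit $q\to\infty$, for initial trajectories that satisfy the rank condition and are in stable equilibrium with respect to the fast variations. On the time scale $q^{2r}$, the iterates converge to a heat flow of exactly feasible trajectories, on every interval where this flow has a stable solution. The flow is of fourth order for the van der Pol system, and is the curve diffusion flow for the Heisenberg group.

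**Key words:** Optimal control, leapfrog algorithm, iteration complexity, controllability index, heat flow, sub-Riemannian geodesics, van der Pol system.

## 1 Introduction

Indirect methods for optimal control solve the boundary-value problem given by the Pontryagin Maximum Principle (PMP), and their usual weakness is the need for a good guess of the costate. The leapfrog algorithm of Kaya and Noakes [10], which descends from curve shortening for geodesics [4, 15], avoids this guess. It cuts a feasible trajectory into $q$ pieces and repeatedly replaces two adjacent pieces by an optimal arc. A large $q$ makes the subproblems easy. However, the experiments in [10] show that it also makes the iteration very slow, and that paper closes by proposing dynamic partitions as a remedy.

Little is known about this trade-off. The analysis in [10] assumes unique local controls and costates, and gives no rate for the control problem. Sutti and Vandereycken [18] prove local convergence for geodesics on Stiefel manifolds. Sutti and Vanzan [19] interpret leapfrog as a Schwarz method and observe its deterioration with $q$. Local convergence is also known for a related iteration for higher-order Lagrangians [8], and for Schwarz decomposition of nonlinear control problems with long overlaps [13]. The closest global quantitative result known to us is Hayashi's [9], for a midpoint iteration in CAT(0) spaces, where the problem is convex and all directions of motion are allowed.

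We show that the speed of leapfrog is governed by the length $r$ of the flag generated by the Lie brackets of the system. For a controllable linear system, $r$ is the controllability index. The results concern Problem (P) under Assumptions 1 and 2 of Section 2 (bounded trajectories and constant ranks), and the parallel iteration of Section 3.

- **A global upper bound (Theorem 5.1).** Suppose that the linearization generates the flag at every control value, or that the problem is fat sub-Riemannian. From any feasible start with a given cost bound, all but $O(q^{2r}\varepsilon^{-2})$ iterates satisfy the PMP up to $\varepsilon$. For almost every target, all but $O(q^{2r}\log(1/\varepsilon))$ iterates are within $\varepsilon$ of a critical trajectory.
- **A matching lower bound (Theorem 5.2).** The second estimate is attained near every nondegenerate local minimizer along which the rank condition holds. It is therefore sharp problem by problem, in both $q$ and $\varepsilon$.
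- **The continuum limit (Theorem 5.3).** For initial trajectories that are regular, balanced and stable, as defined in Sections 2 and 4.4, the iterate of index $\lfloor sq^{2r}\rfloor$ converges to the solution at time $s$ of a local heat flow. We prove short-time existence and uniqueness for this flow. Convergence holds on every interval on which the solution is stable.
- **Dynamic partitions (Proposition 6.1).** For systems in Brunovský form, every strategy using intervals of length at most $h$ needs at least of the order of $h^{-(2r+1)}$ subproblems to move the slowest output by a fixed amount.

Heat flows for control systems have been proposed before. The flow of Liu, Fan and Belabbas [11] penalizes infeasibility, and the flow announced by Capogna and Le Donne [5] preserves feasibility through a nonlocal term. The flow obtained here is both local and exactly feasible.

The exponent $2r$ is suggested by linear theory. It appears in Gauss–Seidel iteration for equations of order $2r$, in the cost of fast controls [17, 2], and in diffusion with conserved moments [7]. The difficulty is to control the nonlinear terms over $q^{2r}$ iterations. We do this with two estimates: an iterate whose cost drops little has a bounded costate (Lemma 5.1), and the drop in cost is almost monotone (Lemma 5.3). We borrow nilpotent rescaling from [14, 3], and the use of a Dirichlet quotient for lower bounds from [1]. Bounded controls and free terminal times are not treated.

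Section 2 contains the assumptions and examples, Section 3 the algorithm, and Section 4 the local estimates. The main theorems are proved in Section 5 and applied in Section 6.

## 2 Preliminaries

We study the problem

$$
\mathrm P:\begin{cases}\text{minimize}& J=\displaystyle\int_0^1\Big(\tfrac12|u|^2+V(t,x)\Big)dt\\[2mm] \text{subject to}&\dot x=f(t,x)+G(t,x)u,\quad x(0)=x_0,\quad x(1)=x_f.\end{cases}
$$

Here $x\in\mathbb R^n$, $u\in L^2(0,1;\mathbb R^m)$, the data are $C^\infty$, $V\ge0$, and $G$ has rank $m$. We write $\|\cdot\|$ for the $L^2$ norm in $t$. An *arc* is a solution of the control system on a subinterval. It is *optimal* if it has least cost among arcs with the same interval and end points.

**Assumption 1** *The number $J_0$ exceeds the cost of some feasible trajectory, and all feasible trajectories of cost at most $J_0$ lie in a compact set $\mathcal K$.*

Let $H=\frac12|u|^2+V+\psi\cdot(f+Gu)$. A *lift* $\gamma=(x,u,\psi)$ is a feasible trajectory with a costate $\psi$ of bounded variation such that $u=-G^T\psi$. Its *defect* is the measure

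$$\mu=d\psi+H_x\,dt .$$

A lift is *critical* if $\mu=0$, which is the normal form of the PMP. Critical arcs are defined likewise. A critical lift is *nondegenerate* if the shooting map $\psi(0)\mapsto x(1)$ has invertible derivative there. By Sard's theorem, all critical lifts are nondegenerate for almost every $x_f$.

Put $\operatorname{dist}(\gamma,\gamma')=\|x'-x\|_\infty+\|\psi'-\psi\|_\infty$, $\Delta x=x'-x$ and $\Delta u=u'-u$. Integration by parts gives

$$
J(\gamma')-J(\gamma)=\int\Delta x\cdot d\mu+\int\big[H(t,x',\psi,u')-H(t,x,\psi,u)-H_x(t,x,\psi,u)\cdot\Delta x\big]dt. \tag{1}
$$

This identity does not involve $\psi'$. It also holds for two arcs with the same end points.

For constant $u$, let $X_u=\partial_t+f+Gu$. Let $F_0=0$, let $F_1$ be the span of the columns of $G$, and let $F_{j+1}$ be spanned by $F_j$ and all brackets $[X_u,Y]$, where $u\in\mathbb R^m$ and $Y$ is a section of $F_j$.

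**Assumption 2** *Each $F_j$ has constant rank, and $F_{r-1}\ne F_r=\mathbb R^n$ for some $r$.*

Since $\mathbb R^{1+n}$ is contractible, there is a global frame $Y=(Y_1,\dots,Y_n)$ adapted to this flag, whose first $m$ fields are the columns of $G$. The *weight* $w_a$ is the least $j$ with $Y_a\in F_j$. Put $Y_0=X_0$, $w_0=1$ and $u_0=1$. By the Jacobi identity,

$$[Y_a,Y_b]=\sum_{l=1}^n\omega_{ab}^lY_l,\qquad \omega^l_{ab}=0\ \text{ if } w_l>w_a+w_b .$$

In this frame the costate equation reads

$$
d(\psi\cdot Y_b)=\Big(\sum_{a=0}^m\sum_l u_a\,\omega_{ab}^l\;\psi\cdot Y_l-Y_bV\Big)dt+Y_b\cdot d\mu. \tag{2}
$$

A superscript $[j]$ denotes the block of frame components of weight $j$. Let $B_j(t,x,u)$ be the matrix with entries $(B_j)_{lb}=-\sum_{a=0}^m u_a\omega^l_{ab}$, where $w_l=j+1$ and $w_b=j$.

We call $(t,x,u)$ *regular* if $B_1,\dots,B_{r-1}$ are onto. This means that the single field $X_u$ generates the whole flag from $F_1$. An arc or lift is regular if all its points are. At regular points define

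$$
\mathcal M=(B_{r-1}\cdots B_1)(B_{r-1}\cdots B_1)^T,\qquad \kappa=\frac{2\,(2r-1)!\,(2r-2)!}{((r-1)!)^2}.
$$

The matrix $\mathcal M$ is positive definite, with $\mathcal M=I$ for $r=1$. For $r=1,2,3$ we have $\kappa=2,24,1440$.

We shall often use the following *triangular argument*. Suppose that a covector function $p$ along a regular arc satisfies $G^Tp\equiv0$ and the homogeneous part of (2) for all $b$ with $w_b<r$. If $p^{[1]},\dots,p^{[j]}$ vanish, the equations of weight $j$ give $B_j^Tp^{[j+1]}=0$. Hence $p\equiv0$. In particular, the end-point map is a submersion at a regular arc.

The global results require one of two conditions.

**(R)** Every point $(t,x,u)$ is regular.

**(F)** $f=0$, $V=0$, $G=G(x)$, $r=2$, $x_0\ne x_f$, and every point with $u\ne0$ is regular. In this case we take $Y$ independent of $t$.

**Example 1 (Brunovský form)** Let $x$ consist of the derivatives $y_j^{(l)}$, $0\le l<r_j$, of outputs $y_1,\dots,y_m$, and let

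$$
y_j^{(r_j)}=b_j(t,x)+(G_0(t,x)u)_j, \tag{3}
$$

with $G_0$ invertible. Then $F_i$ is spanned by the last $\min(i,r_j)$ coordinate directions of each chain. Assumption 2 and (R) hold with $r=\max r_j$. This covers Riemannian geodesics, controllable linear time-invariant systems, fully actuated mechanical systems and the van der Pol system. □

**Example 2 (Nonholonomic systems)** Condition (F) describes the geodesic problem for a fat distribution, for instance a contact distribution. Its optimal arcs minimize length and have constant speed $|u|$. The chained system $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_j=x_{j-1}u_1$ for $3\le j\le n$ has $r=n-1$, and is regular wherever $u_1\neq0$. □

## 3 Leapfrog Algorithm

Let $h=1/q$ and $t_i=ih$. We call $[t_i,t_{i+1}]$ a *cell*, and $W_i=[t_{i-1},t_{i+1}]\cap[0,1]$, $0\le i\le q$, a *window*. Midpoints are taken in time, as in the implementation in [10]. We use the parallel ordering mentioned there.

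**Step 0** Choose a feasible trajectory $\gamma_0$ of cost at most $J_0$.

**Step $k$** For every $i\equiv k \pmod 2$, replace the restriction of $\gamma_{k-1}$ to $W_i$ by an optimal arc with the same end points. Call the result $\gamma_k$.

Optimal arcs exist by Assumption 1 and weak compactness. If there are several, any one may be chosen.

Under (R), the triangular argument and the Lagrange multiplier rule show that every optimal arc is critical, with a unique costate. Under (F) the same holds for nonconstant arcs, since a solution of the homogeneous costate equation that vanishes once vanishes identically. Constant arcs are given the costate $0$. In Sections 5.2–5.4, where neither condition is assumed, the costates will be constructed.

Thus, for $k\ge1$, $\gamma_k$ is a lift whose defect consists of the jumps

$$g_i=\psi(t_i+)-\psi(t_i-)$$

at its *breaks* $t_i$, where $0<i<q$ and $i\not\equiv k\pmod2$. Let $\Gamma_i$ be the cost saved on $W_i$ in Step $k+1$, and let

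$$d_k=J(\gamma_k)-J(\gamma_{k+1})=\sum_i\Gamma_i .$$

**Remark 3.1** In the sequential ordering $i=1,\dots,q-1$, give the subproblem on $W_i$ in sweep $j$ the level $i+2j$. Its end points come from the preceding level. From level $q+1$ onwards, the arcs computed are therefore those of a run of the iteration above. Theorem 5.1 applies to the trajectories assembled from them.

Constants $c,C>0$ may depend on the problem and on the compact sets under discussion. They never depend on $h$, $k$ or $\varepsilon$. The mesh size $h$ is always assumed sufficiently small.

## 4 Further Definitions and Facts

### 4.1 Rescaling

For a covector $\psi$ and $0<\rho\le1$, put $\tilde\psi_b=\rho^{w_b-1}\psi\cdot Y_b$ and $|\psi|_\rho=|\tilde\psi|$. In the time $\sigma=(t-t_-)/\rho$, Equation (2) becomes

$$
d\tilde\psi_b=\Big(\sum_{a,l}u_a\,\rho^{1+w_b-w_l}\omega^l_{ab}\,\tilde\psi_l-\rho^{w_b}Y_bV\Big)d\sigma+d\tilde\mu_b. \tag{4}
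$$

No negative power of $\rho$ occurs. Unless stated otherwise, $\rho=h$. For small $\xi\in\mathbb R^n$, write

$$z\oplus\xi=\exp\Big(\sum_a\xi_aY_a\Big)(z),\qquad \tilde\xi_a=h^{-w_a}\xi_a,$$

with time frozen. Note that $\psi\cdot Y\xi=h\,\tilde\psi\cdot\tilde\xi$.

Near $(t_-,z)$ we use the map $\Phi(\theta)=\exp\big(\sum_{a=0}^nh^{w_a}\theta_aY_a\big)(t_-,z)$, as in [14, 3]. The matrix of $d\Phi(\theta)$ in the frame $h^{w_a}Y_a$ is $\Omega(1)$, where

$$
\Omega'=I-L\Omega,\quad\Omega(0)=0,\quad L_{lb}(\lambda)=\sum_a\theta_ah^{w_a+w_b-w_l}\omega^l_{ab}(\Phi(\lambda\theta)).
$$

This equation is smooth in $h$ down to $h=0$, where $L$ strictly raises weights and $\Omega(1)$ is unipotent. Hence, on bounded sets of $\theta$, the pull-backs $Z_a$ of $h^{w_a}Y_a$ form a frame that is smooth in $(h,t_-,z,\theta)$ down to $h=0$.

The state equation becomes $\theta'=\sum_{a=0}^mu_aZ_a$. At $h=0$ this system is triangular, so its trajectories are bounded in terms of the $L^2$ norm of the control. By Gronwall's inequality the same holds for small $h$. The rescaled end-point map and the rescaled cost $J/h$ therefore have first and second derivatives bounded independently of $h$, on bounded sets of controls in $L^2(d\sigma)$.

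### 4.2 Observability and costate jumps

Let $A=\partial_x(f+Gu)$. The *mean square* of an arc on an interval $I$ is $|I|^{-1}\int_I|u|^2$.

**Lemma 4.1** *Fix $K$. There is $C$ such that*

$$
\sup_I|p|_\rho\le C\Big(\rho^{-1/2}\|G^Tp\|_{L^2(I)}+\int_I\big|dp+A^Tp\,dt\big|_\rho\Big),\qquad\rho=|I|, \tag{5}
$$

*for every covector function $p$ of bounded variation along each of the following arcs:*

*(a) under (R), any arc in $\mathcal K$ of mean square at most $K$;*

*(b) under (F), any feasible trajectory of cost at most $J_0$, and any optimal arc in $\mathcal K$ of sufficiently short duration with speed in $[1/K,K]$.*

**Proof.** Otherwise there is a sequence with $\sup|p|_\rho=1$ for which the bracket in (5) tends to zero. Rescale time to $[0,1]$. Along a subsequence, $\rho$ converges, the paths $(t,x)$ converge uniformly, and the controls converge weakly to some $u$. By (4), each $\tilde p$ is a uniformly small perturbation of a member of an equicontinuous family. So we may assume that $\tilde p$ converges uniformly.

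The limit is a nonzero solution of the homogeneous part of (4), and its block of weight one vanishes. The triangular argument applies to (4) even when $\rho=0$. It gives a contradiction in case (a), and also in case (b) unless $u=0$ almost everywhere.

For feasible trajectories, $u=0$ is excluded by $x_0\ne x_f$. For short optimal arcs we may take $\rho\to0$. If $u=0$, Section 4.1 shows that their end points are $z$ and $z\oplus\xi$ with $\xi_a=o(\rho^{w_a})$. The ball-box theorem [14, 3] bounds the sub-Riemannian distance between these points by $C\sum|\xi_a|^{1/w_a}=o(\rho)$. But this distance is at least $\rho/K$. □

**Lemma 4.2** *Let $t_i$ be a break of $\gamma_k$. Assume either (R) and $|u|\le\Lambda$ on one cell of $W_i$, or (F) and speeds in $[1/\Lambda,\Lambda]$ on both cells. There are $c,C$, depending on $\Lambda$, such that $\Gamma_i\le ch$ implies*

$$h|g_i|_h^2\le C\,\Gamma_i .$$

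**Proof.** Say the given cell is $[t_{i-1},t_i]$; the other case is symmetric. Under (R), let $\theta\le1$ be maximal with $\int_{t_i}^{t_i+\theta h}|u|^2\le h$. Under (F), let $\theta=1$. On $I=[t_{i-1},t_i+\theta h]$ the rescaled control is bounded in $L^2$. By (5) on the first cell and Gronwall's inequality, the differential of the rescaled end-point map has a bounded right inverse.

Let $v$ be the orthogonal projection of the gradient of the cost on $I$ onto the kernel of this differential. Then $v=u+G^T\hat\psi$, where $\hat\psi$ solves $\dot{\hat\psi}=-A^T\hat\psi-V_x$ on $I$.

In rescaled norms, $v$ is bounded, and the control $u-\tau v$ misses the end point by $O(\tau^2\|v\|^2)$. The implicit function theorem repairs this with a correction of the same order. The cost falls by at least $(\tau-C\tau^2)\|v\|^2$. Fixing a small $\tau$ and returning to the original time, we obtain

$$\|u+G^T\hat\psi\|^2_{L^2(I)}\le C\Gamma_i. \tag{6}$$

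Now (5) and Gronwall's inequality give $|\hat\psi|_h\le C$ on $I$. If $\theta<1$, then $h\le C\theta h+C\Gamma_i$. So $\theta$ is bounded below when $c$ is small, and (5) holds uniformly on both parts of $I$.

On each part, $p=\hat\psi-\psi$ solves $\dot p=-A^Tp$, and $G^Tp=u+G^T\hat\psi$. Thus $h|p|_h^2\le C\Gamma_i$ on both sides of $t_i$, by (6). The jump of $p$ is $-g_i$. □

### 4.3 Short critical arcs

Let $\mathcal Z$ be a compact set of triples $(t,x,\psi)$ for which $(t,x,-G^T\psi)$ is regular. A critical arc on a cell or window $[t_-,t_+]$ is determined by its *data* $(h,t_-,x(t_-),\tilde\psi(t_-))$. For arcs starting in $\mathcal Z$, these data are within $O(h)$ of the compact set

$$\mathcal Z_0=\{(0,t,x,(G^T\psi,0)):(t,x,\psi)\in\mathcal Z\}.$$

**Lemma 4.3** *Consider a critical arc on a cell or window, starting in $\mathcal Z$, with end points $\alpha,\beta$.*

*(a) It is the unique optimal arc from $\alpha$ to $\beta$.*

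*(b) It extends to a family of critical arcs from $\alpha\oplus\xi$ to $\beta\oplus\zeta$, for $|\tilde\xi|,|\tilde\zeta|\le c$. In rescaled variables the family is smooth in $(\tilde\xi,\tilde\zeta)$, uniformly in $h$.*

*(c) On a cell, if the end points move within this family with velocities $Y\xi$ and $Y\zeta$, then the velocity of $(\tilde\psi(t_-),-\tilde\psi(t_+))$ is*

$$\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix}\begin{pmatrix}\tilde\xi\\\tilde\zeta\end{pmatrix}.$$

*The matrix $S$ is a smooth function of the current data in a neighbourhood of $\mathcal Z_0$. On $\mathcal Z_0$, the matrix $N=S_{11}+S_{22}$ is positive definite, and its diagonal block of weight $r$ is $\kappa\mathcal M^{-1}$.*

*(d) Any two arcs of the family satisfy*

$$|\Delta\tilde\psi(t_-)|\le C\big(h^{-1/2}\|\Delta u\|_{L^2(t_-,t_+)}+|\Delta x(t_-)|\big).$$

**Proof.** (a) A competitor of no greater cost has $\int|u'|^2\le Ch$, and so $|\Delta x|\le Ch^{1/2}\|\Delta u\|$. The last integrand in (1) is $\frac12|\Delta u|^2+O(|\Delta x||\Delta u|+|\Delta x|^2)$. The competitor therefore costs at least $\frac14\|\Delta u\|^2$ more.

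(b)–(d) The rescaled state and costate equations are smooth in the data. For data in $\mathcal Z_0$, both $\tilde\psi$ and $u$ are constant. In frame components, the linearized equations are then the optimality system for minimizing $\frac12\int|v|^2d\sigma$ subject to

$$
(\xi^{[1]})'=v,\qquad(\xi^{[j+1]})'=B_j\xi^{[j]}. \tag{7}
$$

This system is controllable by regularity. So the derivative of the end point with respect to $\tilde\psi(t_-)$ is invertible, and that of the control is injective. The implicit function theorem and compactness of $\mathcal Z_0$ give (b) and (d). They also give the smoothness of $S$, on centring $\Phi$ at the current initial point.

On $\mathcal Z_0$, $S$ is the Hessian of the minimum energy for (7) on $[0,1]$ as a function of the end points. Hence $S_{11}$ and $S_{22}$ are positive definite.

Consider steering $0$ to a point whose only nonzero block is $\xi^{[r]}=z$. The $r$-th derivative of $\xi^{[r]}$ is $B_{r-1}\cdots B_1v$, and its derivatives of orders $1,\dots,r-1$ vanish at both ends. Therefore

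$$\int|v|^2\ge(z\cdot\mathcal M^{-1}z)\int_0^1(P^{(r)})^2,$$

where $P$ is the Hermite polynomial with $P(0)=0$, $P(1)=1$ and $P'$ proportional to $\sigma^{r-1}(1-\sigma)^{r-1}$. Equality holds for $v=(B_{r-1}\cdots B_1)^T\mathcal M^{-1}z\,P^{(r)}$. Integration by parts gives $\int(P^{(r)})^2=|P^{(2r-1)}|=\kappa/2$. Steering from that point to $0$ costs the same. □

### 4.4 Balanced lifts and the second variation

A lift is *balanced* if $\mu=E\,dt$, where $E\in L^2$ annihilates $F_{r-1}$. We then write $e=(E\cdot Y_a)_{w_a=r}$. By the triangular argument, a regular trajectory has at most one balanced lift.

A *variation* is a solution $(y,v)$ of $\dot y=Ay+Gv$ with $y(0)=y(1)=0$. Write $y=Y\xi$, and call the variation *fast* if $\xi^{[r]}\equiv0$. By (1), the cost of a balanced lift is stationary under fast variations. Define

$$
Q(v)=\int\big(H''(y,v)+E\cdot\Pi(\xi)\big)dt,\qquad \Pi(\xi)=\sum_{a,b}\xi_a\xi_b\,(\partial_xY_a)Y_b,
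$$

where $H''$ is the Hessian quadratic form of $H$ in $(x,u)$. For a critical lift, $Q$ is the usual second variation.

A regular balanced lift is *stable* if $Q>0$ on nonzero fast variations. When $n=rm$, the matrices $B_j$ are invertible, so there are no nonzero fast variations. In that case every regular feasible trajectory with $u\in H^r$ has a stable balanced lift, obtained by solving (2) one weight at a time.

For two nearby lifts, write $x'(t)=x(t)\oplus\xi(t)$, so that $\|\xi\|_{H^1}\le C\|\Delta u\|$. Put

$$\mathcal B(\gamma,\gamma')=\int Y(x')\xi\cdot d\mu'-\int Y(x)\xi\cdot d\mu .$$

**Lemma 4.4** *Let $\bar\gamma$ be a regular balanced lift, and let $\gamma,\gamma'$ be lifts within a small distance $\delta$ of it. There is a variation $(y,v)$ along $\bar\gamma$ with $\|v-\Delta u\|+\|y-\Delta x\|_\infty\le C\delta\|\Delta u\|$. The last integral in (1) equals $\frac12\int H''(y,v)+O(\delta)\|\Delta u\|^2$, and*

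$$\mathcal B(\gamma,\gamma')=Q(v)+O(\delta)\|\Delta u\|^2, \tag{8}$$

*where $H''$ and $Q$ are taken along $\bar\gamma$. If $\bar\gamma$ is stable, then so are all sufficiently close balanced lifts, and for small $\delta$*

$$\mathcal B(\gamma,\gamma')\ge c\|\Delta u\|^2-C\|\xi^{[r]}\|^2. \tag{9}$$

**Proof.** The pair $(\Delta x,\Delta u)$ solves the linearized equation along $\bar\gamma$ with an error of norm $O(\delta)\|\Delta u\|$. Controllability gives $(y,v)$. Taylor's formula gives the assertion about (1). Adding (1) to the same identity with $\gamma$ and $\gamma'$ exchanged, we get

$$\int\Delta x\cdot d(\mu'-\mu)=\int H''(y,v)+O(\delta)\|\Delta u\|^2 .$$

Both $Y(x')\xi-\Delta x$ and $\Delta x-Y(x)\xi$ equal $\frac12\Pi(\xi)+O(|\xi|^3)$, and their $W^{1,1}$ norms are $O(\|\Delta u\|^2)$. For $\varphi$ vanishing at the ends, $\int\varphi\cdot d\mu=\int(H_x\cdot\varphi-\psi\cdot\dot\varphi)dt$. Hence

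$$\Big|\int\varphi\cdot d(\mu-\bar\mu)\Big|\le C\delta\|\varphi\|_{W^{1,1}}, \tag{10}$$

and likewise for $\mu'$. This proves (8).

The form $Q$ is $\|v\|^2$ plus a weakly continuous form. Under stability we claim that

$$Q(v)\ge c\|v\|^2-C\|(Y^{-1}y)^{[r]}\|^2 .$$

If not, there are unit variations with $\limsup Q\le0$ and $(Y^{-1}y)^{[r]}\to0$. Any weak limit is fast and has $Q\le0$, so it is zero. But then $Q\to1$, a contradiction.

The claim and (8) give (9). Finally, a variation along a nearby balanced lift is also within $O(\delta)\|v\|$ of a variation along $\bar\gamma$. By (10), the two values of $Q$ differ by $O(\delta)\|v\|^2$. The claim then shows that the nearby lift is stable. □

## 5 Convergence Analysis

We measure the defect of $\gamma_k$ by

$$\eta_k=\Big(h^{1-2r}\sum_i|g_i|_h^2\Big)^{1/2}.$$

Since $|g|_\rho\le h^{1-r}|g|_h$ for $\rho\le1$, the Cauchy–Schwarz inequality gives

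$$\sum_i|g_i|_\rho\le\eta_k. \tag{11}$$

### 5.1 A global upper bound

**Lemma 5.1** *Assume (R) or (F). There are $\delta,C>0$ such that, if $k\geq1$ and $d_k\le\delta h^{2r}$, then the costate of $\gamma_k$ is bounded by $C$, and $\eta_k^2\le Ch^{-2r}d_k$.*

**Proof.** Assume (R). Since $\|u\|^2\le2J_0$, the Hardy–Littlewood maximal inequality gives a time $t^*$ such that every interval containing $t^*$ has mean square at most $K=8J_0+1$. We work outwards from $t^*$.

Let $I\ni t^*$ be a union of consecutive unbroken arcs of $\gamma_k$, and let $\rho=|I|$. Suppose that the breaks interior to $I$ satisfy $\sum|g_i|_\rho\le1$. Then (5) gives

$$\sup_I|u|\le\sup_I|\psi|_\rho\le\Lambda,$$

where $\Lambda$ depends only on $K$ and the problem. For small $\delta$, Lemma 4.2 applies to every break in $I$, including those at its ends. As in (11), the sum of $|g_i|_1$ over these breaks is at most $(C(\Lambda)\delta)^{1/2}$, which is at most $1$ for small $\delta$.

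The supposition therefore holds again after an adjacent arc is added to $I$, with the same $\Lambda$. It holds trivially for the arc containing $t^*$. By induction it holds for $[0,1]$. This bounds $\psi$, and summing the estimates of Lemma 4.2 bounds $\eta_k$.

Now assume (F). If the speeds at a break are $v_\pm$, reparametrizing the window gives $\Gamma_i\ge h(v_+-v_-)^2/4$. The total variation of the speed is thus at most $2\sqrt{d_k}/h\le2\sqrt\delta\,h$. The mean speed lies between the distance from $x_0$ to $x_f$ and $\sqrt{2J_0}$. So Lemma 4.2 applies at every break, which bounds $\eta_k$. Then (5) on $[0,1]$ and (11) bound $\psi$. □

**Theorem 5.1** *Let Assumptions 1 and 2 hold, together with (R) or (F). There are $C$ and $q_0$ such that the following hold for every $q\ge q_0$, every $\varepsilon\in(0,1/2)$ and every run with $J(\gamma_0)\le J_0$.*

*(a) All but at most $Cq^{2r}\varepsilon^{-2}$ iterates satisfy $\|\psi\|_\infty\le C$ and $\sum_i|g_i|\le\varepsilon$.*

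*(b) If the critical lifts of cost at most $J_0$ are nondegenerate, then all but at most $Cq^{2r}\log(1/\varepsilon)$ iterates are within distance $\varepsilon$ of a critical lift.*

**Proof.** Part (a) follows from Lemma 5.1, (11) and $\sum d_k\le J_0$.

For (b), discard the $O(q^{2r})$ indices with $d_k>\delta'h^{2r}$, where $\delta'\le\delta$ is small. The remaining iterates have bounded costates and small total jump. By Gronwall's inequality, the unbroken solution of the state and costate equations with the same initial values stays within $C\eta_k$ of $\gamma_k$. In particular it ends within $C\eta_k$ of $x_f$.

The critical lifts with cost at most $J_0$ and this costate bound form a compact discrete set, which is therefore finite. By compactness, if $\delta'$ is small then $\gamma_k$ is close to one of them, say $\gamma^*$. Local invertibility of the shooting map gives

$$\operatorname{dist}(\gamma_k,\gamma^*)\le C\eta_k. \tag{12}$$

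By (1), $|J(\gamma_k)-J(\gamma^*)|\le C\eta_k^2$. If the distance in (12) exceeds $\varepsilon$, Lemma 5.1 therefore yields

$$d_k\ge ch^{2r}\max\{\varepsilon^2,\,|J(\gamma_k)-J(\gamma^*)|\}.$$

The cost is nonincreasing. Hence, for each $\gamma^*$, this maximum lies in a given dyadic interval for only $O(q^{2r})$ such indices. There are $O(\log(1/\varepsilon))$ dyadic intervals to consider. □

### 5.2 Almost monotonicity

Conditions (R) and (F) are no longer assumed. Fix $\mathcal Z$ as in Section 4.3, and take constants for a slightly larger compact regular set. Call $\gamma_k$ *$M$-tame* if it is a lift, critical between its breaks, with values in $\mathcal Z$ and with $\eta_k\le M$. The required smallness of $h$ may depend on $M$. Constants do not, unless this is indicated.

**Lemma 5.2** *(a) If $\gamma_0$ is a balanced lift with values in $\mathcal Z$, then $\gamma_1$ is uniquely determined and critical between its breaks. Moreover $\operatorname{dist}(\gamma_1,\gamma_0)\le Ch^{1/2}\|e\|$ and $\eta_1\le C\|e\|$.*

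*(b) If $\gamma_k$ is $M$-tame, then $\gamma_{k+1}$ is uniquely determined and critical between its breaks. At each break of $\gamma_k$, the state $z_i$ moves to $z_i\oplus\xi_i$, where*

$$\tilde g_i=-(N_i+o(1))\,\tilde\xi_i. \tag{13}$$

*Here $N_i$ is the matrix $N$ at $(t_i,z_i,u(t_i-))$, and $o(1)$ is uniform as $h\to0$. Furthermore $\operatorname{dist}(\gamma_{k+1},\gamma_k)\le Ch^{1/2}\eta_k$ and $\eta_{k+1}\le C\eta_k$. The quantity $D_k=-\sum_ig_i\cdot Y\xi_i$ satisfies*

$$ch^{2r}\eta_k^2\le D_k\le Ch^{2r}\eta_k^2,\qquad d_k=\tfrac12D_k\big(1+O(h^{1/2}\eta_k)\big). \tag{14}$$

**Proof.** (a) On a window $W$, the forcing term in (4) has total mass at most $Ch^{r-1/2}\|e\|_{L^2(W)}$. In rescaled variables, $\gamma_0$ is within a constant multiple of this distance from the critical arc with the same initial data. By Lemma 4.3(b), it is equally close to a critical arc with the same end points.

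Undoing the rescaling of the costate costs a factor $h^{1-r}$. The costate of this arc is thus within $Ch^{1/2}\|e\|$ of that of $\gamma_0$. By Lemma 4.3(a), the arc is the unique optimal one. Summing the squares of the jumps bounds $\eta_1$.

(b) We have $|\tilde g_i|\le h^{r-1/2}\eta_k$. Move $z_i$ and apply Lemma 4.3(b) on the two adjacent cells. The rescaled jump is a uniformly smooth function of the rescaled displacement, with derivative $N_i+o(1)$ at zero. It therefore vanishes at a displacement satisfying (13).

The rescaled state and costate change by $O(|\tilde\xi_i|)$ throughout $W_i$. This gives the distance estimate and, by Lemma 4.3(a), optimality and uniqueness. Arcs on truncated end windows do not change. The new jump at $t_j$ has rescaled size $O(|\tilde\xi_{j-1}|+|\tilde\xi_{j+1}|)$, which bounds $\eta_{k+1}$.

The first part of (14) follows from (13). For the second, consider the cost on $W_i$ with the middle point at $z_i\oplus\lambda\xi_i$. Its derivative is $g_i\cdot Y\xi_i$ at $\lambda=0$ and vanishes at $\lambda=1$. Its third derivative is $O(h|\tilde\xi_i|^3)$. The trapezoidal rule completes the proof. □

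**Lemma 5.3** *Let $\gamma_k$ be $M$-tame. Write $\Delta u=u_{k+2}-u_k$ and $x_{k+2}(t)=x_k(t)\oplus\xi(t)$. Then*

$$
D_k-D_{k+1}\ge\mathcal B(\gamma_k,\gamma_{k+2})-C\big(\Theta\|\Delta u\|+\Theta^2\big),\qquad \Theta=\eta_k\big(\|\xi^{[r]}\|_\infty+h\|\Delta u\|\big). \tag{15}
$$

**Proof.** In two steps each interior point $z_i$ moves once, by $\xi_i=\xi(t_i)$. Place the points at the breaks of $\gamma_k$ at $z_i\oplus\lambda\xi_i$, and the others at $z_i\oplus\lambda'\xi_i$. Join them by the arcs of Lemma 4.3(b), and let $\phi(\lambda,\lambda')$ be the total cost.

By Lemma 4.3(a), the parameters $(0,0)$, $(1,0)$ and $(1,1)$ give $\gamma_k$, $\gamma_{k+1}$ and $\gamma_{k+2}$. The derivative of the cost with respect to a junction point is the costate jump there. Therefore

$$\phi_\lambda(0,0)=-D_k,\qquad\phi_{\lambda'}(1,0)=-D_{k+1},\qquad\phi_{\lambda'}(0,0)=\phi_\lambda(1,0)=0,$$

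and $\mathcal B(\gamma_k,\gamma_{k+2})=\phi_\lambda(1,1)-\phi_\lambda(0,0)$. It follows that

$$
\mathcal B-(D_k-D_{k+1})=\int_0^1\big[\phi_{\lambda\lambda'}(1,\tau)-\phi_{\lambda\lambda'}(1-\tau,0)\big]d\tau .
$$

The two arguments differ by $\tau(1,1)$. It suffices to bound $\partial\phi_{\lambda\lambda'}$, where $\partial=\partial_\lambda+\partial_{\lambda'}$.

By Lemma 4.3(c), the cell $I_i=[t_i,t_{i+1}]$ contributes $h\,\tilde\xi_i\cdot S_{12}\tilde\xi_{i+1}$ to $\phi_{\lambda\lambda'}$. Put $\vartheta_i=|\tilde\xi_i|+|\tilde\xi_{i+1}|$. Since $S$ is smooth in the data,

$$|\partial S_{12}|\le C\big(|\partial x(t_i)|+|\partial\tilde\psi(t_i+)|\big).$$

The first term is $O(\|\Delta u\|)$. In the second, $\partial\tilde\psi(t_i+)=S_{11}\tilde\xi_i+S_{12}\tilde\xi_{i+1}$ varies by $O(\vartheta_i^2)$ over the unit square. Its mean on the diagonal is the change in $\tilde\psi(t_i+)$ from $\gamma_k$ to $\gamma_{k+2}$. Lemma 4.3(d) now gives

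$$
|\partial\phi_{\lambda\lambda'}|\le C\sum_ih\vartheta_i^2\big(h^{-1/2}\|\Delta u\|_{L^2(I_i)}+\|\Delta u\|+\vartheta_i^2\big)\le C\big(\Theta_0\|\Delta u\|+\Theta_0^2\big),
$$

where $\Theta_0^2=\sum h\vartheta_i^4$. Finally,

$$\sum_i h\vartheta_i^2\le Ch^{2r}\eta_k^2,\qquad\max_i\vartheta_i\le Ch^{-r}\big(\|\xi^{[r]}\|_\infty+h\|\Delta u\|\big).$$

Thus $\Theta_0\le C\Theta$. □

### 5.3 A matching lower bound

**Theorem 5.2** *Let Assumptions 1 and 2 hold. Let $\gamma^*$ be a regular critical lift of cost less than $J_0$, whose second variation is positive on nonzero variations. Arbitrarily near $\gamma^*$ there is a feasible trajectory $\gamma_0$, independent of $q$, with the following property. For all large $q$ the iterates stay near $\gamma^*$, and*

$$J(\gamma_k)-J(\gamma^*)\ge c\exp(-Ck/q^{2r})\qquad\text{for all }k\ge1.$$

**Proof.** A vector in the kernel of the linearized shooting map gives a variation with $Q=0$. This variation is zero, and the triangular argument shows that the vector is zero. So $\gamma^*$ is nondegenerate, and (12) holds for iterates in a fixed neighbourhood of it.

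The feasible controls near $u^*$ form a Hilbert manifold. As in Lemma 4.4, $Q$ is coercive on its tangent space. The Morse–Palais lemma [16] gives a smooth chart $\chi$, with values in the tangent space normed by $\sqrt Q$ and with derivative the identity at $u^*$, such that $J=J(\gamma^*)+\frac12|\chi|^2$. Write $\chi_k=\chi(u_k)$.

For small $\tau>0$, the implicit function theorem gives a balanced lift $\gamma_0$ near $\gamma^*$ with $E\cdot Y_n=\tau$ and $E\cdot Y_a=0$ for $a<n$. The derivative of its control at $\tau=0$ is nonzero. Otherwise the triangular argument would make the derivative of its costate zero, contradicting (2) for $b=n$. Hence $|\chi_0|$ is comparable to $\tau$.

By Lemma 5.2, for small $h$ we have $\eta_1\le C\tau$, and $|\chi_1|$ is also comparable to $\tau$. The quotient $\nu_k=D_k/|\chi_k|^2$ thus satisfies $\nu_1\le C_1h^{2r}$, with $C_1$ independent of $\tau$.

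Suppose $\gamma_k$ is near $\gamma^*$ and $\eta_k$ is small. Then $\gamma_k$, $\gamma_{k+1}$ and $\gamma_{k+2}$ are within $C\eta_k$ of $\gamma^*$. Put $\Delta\chi=\chi_{k+2}-\chi_k$. By (8) and (15),

$$D_k-D_{k+1}\ge(1-C\eta_k)|\Delta\chi|^2. \tag{16}$$

For small $\tau$, induction using (12) and (14) shows that $D_k$ is nonincreasing and that all iterates stay within $C\tau$ of $\gamma^*$.

By (11), $D_k=-\int\Delta x\cdot d\mu+O(\eta_k)\|\Delta u\|^2$, where $\mu$ is the defect of $\gamma_k$. Identity (1) and Lemma 4.4 then give

$$
D_k=\tfrac12|\chi_k|^2-\tfrac12|\chi_{k+2}|^2+\tfrac12|\Delta\chi|^2+O(\eta_k)|\Delta\chi|^2=-\langle\chi_k,\Delta\chi\rangle+O(\eta_k)|\Delta\chi|^2 .
$$

Since $|\Delta\chi|\le2|\chi_k|$, we get $D_k\le(1+C\eta_k)|\chi_k||\Delta\chi|$. Combining this with (16) and (14),

$$
D_{k+1}\le D_k\big(1-(1-C\eta_k)\nu_k\big),\qquad|\chi_{k+1}|^2\ge|\chi_k|^2\big(1-(1+C\eta_k)\nu_k\big). \tag{17}
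$$

So $\nu_{k+1}\le\nu_k(1+C\eta_k\nu_k)$ while $\nu_k$ is small.

Suppose that $\nu_j\le2C_1h^{2r}$ for all $j\le k$. Then $\eta_j\le C|\chi_j|$, and

$$\sum_{j\le k}\eta_j\nu_j\le C\sum_{j\le k}\frac{|\chi_j|^2-|\chi_{j+1}|^2}{|\chi_j|}\le2C|\chi_1| .$$

Hence $\nu_{k+1}\le\nu_1\exp(C\tau)\le2C_1h^{2r}$ for small $\tau$. This bound therefore holds for all $k$, and the second inequality in (17) proves the theorem. □

**Corollary 5.1** *Let Assumptions 1 and 2 hold, together with (R) or (F). Let $x_f$ be a regular value of the shooting map, as almost every point is. For large $q$ and small $\varepsilon$, consider the number of iterates farther than $\varepsilon$ from all critical lifts. Its maximum over runs with $J(\gamma_0)\le J_0$ lies between*

$$c\,q^{2r}\log(1/\varepsilon)\qquad\text{and}\qquad C\,q^{2r}\log(1/\varepsilon).$$

**Proof.** The upper bound is Theorem 5.1(b). A global minimizer $\gamma^*$ exists, and it is critical, regular and nondegenerate. Its second variation is nonnegative, and has trivial kernel by nondegeneracy. So Theorem 5.2 applies. The critical lift $\gamma^*$ is isolated, and $J(\gamma_k)-J(\gamma^*)\le C\operatorname{dist}(\gamma_k,\gamma^*)^2$ by (1). This gives the lower bound. □

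### 5.4 Convergence to a heat flow

The limit equation, for functions of $(s,t)$, is

$$
\begin{aligned}
&\partial_tx=f+Gu,\qquad u=-G^T\psi,\qquad x(s,0)=x_0,\quad x(s,1)=x_f,\\
&\partial_t\psi=-H_x+E,\qquad E\cdot F_{r-1}=0,\\
&\kappa\,(Y^{-1}\partial_sx)^{[r]}=-\mathcal Me .
\end{aligned} \tag{18}
$$

All conditions of the PMP are imposed except the costate equations of weight $r$. Their residual $e$ drives the state modulo $F_{r-1}$.

A *solution* on $[0,T]$ is a dist-continuous family $\gamma(s)$ of regular balanced lifts that satisfies (18) almost everywhere, with $\sup_s\|e\|<\infty$ and $u\in H^1(0,T;L^2)$. It is *stable* if every $\gamma(s)$ is stable. By (1),

$$\frac{dJ}{ds}=-\frac1\kappa\int_0^1e\cdot\mathcal Me\,dt. \tag{19}$$

For two nearby lifts we shall use the interpolation inequality

$$\|\xi^{[r]}\|_\infty^2\le C\|\xi^{[r]}\|\,\|\Delta u\|. \tag{20}$$

**Lemma 5.4** *A stable solution coincides with every solution having the same initial lift, on their common interval of definition.*

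**Proof.** By continuity we may work on an interval where the two solutions are close enough for (9) to hold. Write $x'=x\oplus\xi$ and $b(s)=\|\partial_su\|+\|\partial_su'\|$, so that $b\in L^2$. Here $\mathcal B=\int\xi^{[r]}\cdot(e'-e)\,dt$, and

$$
\kappa\,\partial_s\xi^{[r]}=-\mathcal M(e'-e)-(\mathcal M'-\mathcal M)e'+O\big(|\xi|(|\partial_sx|+|\partial_sx'|)\big).
$$

Set $\Xi=\frac\kappa2\int\xi^{[r]}\cdot\mathcal M^{-1}\xi^{[r]}dt$. Then

$$
\frac{d\Xi}{ds}\le-\mathcal B+C\|\Delta u\|\,\|\xi^{[r]}\|_\infty+Cb\,\|\Delta u\|\,\|\xi^{[r]}\|,
$$

where the last term includes the contribution of $\partial_s\mathcal M^{-1}$. By (9), (20) and Young's inequality,

$$\frac{d\Xi}{ds}+c\|\Delta u\|^2\le C(1+b^2)\,\Xi .$$

Gronwall's inequality gives $\Xi=0$ and then $\Delta u=0$. The costates agree because balanced lifts are unique. □

Put $s_k=kh^{2r}$.

**Lemma 5.5** *Let $\gamma_0$ be a regular balanced lift, and let $h\to0$ along a sequence. Suppose that, for $1\le k<k^*(h)$, the iterate $\gamma_k$ is $M$-tame and the pair $(\gamma_k,\gamma_{k+2})$ satisfies (9) with fixed constants. Suppose also that $s_{k^*}\to s^*<\infty$.*

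*(a) There are $\tau=\tau(M)>0$ and $C_0$, independent of $M$, such that $\eta_l\le C_0\eta_k$ whenever $1\le k\le l\le k^*$ and $s_l-s_k\le\tau$.*

*(b) The maps $s_k\mapsto\gamma_k$, $k\le k^*$, are asymptotically equicontinuous. A subsequence converges uniformly to a solution of (18) on $[0,s^*]$ starting at $\gamma_0$.*

**Proof.** In the notation of Lemma 5.3,

$$\|\xi^{[r]}\|^2\le C\Big(h\sum_i|\xi_i^{[r]}|^2+h^2\|\Delta u\|^2\Big)\le C\big(h^{2r}D_k+h^2\|\Delta u\|^2\big).$$

Insert (9) and (20) in (15), and use Young's inequality and this estimate. For small $h$ we obtain

$$D_{k+1}+c\|u_{k+2}-u_k\|^2\le(1+C_Mh^{2r})D_k. \tag{21}$$

With (14), this proves (a). In the rest of the proof, constants may depend on $M$ and $s^*$. Summing (21) gives

$$\sum_k\|u_{k+2}-u_k\|^2\le Ch^{2r}. \tag{22}$$

The piecewise linear interpolants in $s$ of the odd controls are therefore bounded in $H^1(ds;L^2)$. Consecutive iterates are $o(1)$ apart, so $\|u_l-u_k\|\le C|s_l-s_k|^{1/2}+o(1)$.

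Define $E_k=g_i/(2h)$ on $W_i$ for each break $t_i$, and $E_k=0$ elsewhere. Then $\|E_k\|\le C$, and $\|E_k\cdot Y_a\|\to0$ for $w_a<r$. Also

$$\psi_k(t)=\psi_k(0)+\int_0^t(E_k-H_x)\,dt+o(1)$$

uniformly. Every sequence of these iterates with $h\to0$ thus has a subsequence converging in dist to a regular balanced lift. Two such sequences with $s_l-s_k\to0$ have limits with the same control, and hence the same costate. This proves asymptotic equicontinuity. The Arzelà–Ascoli argument gives a continuous limit $\gamma(s)$ with the required bounds, and $\gamma(0)=\gamma_0$ by Lemma 5.2(a).

It remains to identify the equation. Take the block of weight $r$ in (13). The other blocks of $\tilde\xi_i$ are $O(h^{1-r}|\xi_i|)$. Moreover, for $t\in W_i$,

$$\xi_i=Y^{-1}(x_{k+2}-x_k)(t)+o(1)\|u_{k+2}-u_k\| .$$

By Lemma 4.3(c), on $W_i$ we therefore have

$$
(E_k\cdot Y_a)_{w_a=r}=-\kappa\mathcal M^{-1}\Big(Y^{-1}\frac{x_{k+2}-x_k}{2h^{2r}}\Big)^{[r]}+o(1)\frac{\|u_{k+2}-u_k\|}{h^{2r}} .
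$$

Regard this, for odd $k$, as an identity between functions of $(s,t)$. By (22), the error tends to zero in $L^2(ds\,dt)$, and the difference quotients converge weakly to $\partial_sx$. The coefficients converge uniformly, and $E_k$ converges weakly to $E$. The last equation of (18) follows. □

**Theorem 5.3** *Let Assumptions 1 and 2 hold, and let $\gamma_0$ be a regular, balanced and stable lift of cost at most $J_0$. Then (18) has a unique stable solution starting at $\gamma_0$ on some interval $[0,T]$ with $T>0$. On every interval $[0,T]$ on which a stable solution exists, the leapfrog iterates are uniquely determined for large $q$, and*

$$\lim_{q\to\infty}\ \max_{0\le k\le Tq^{2r}}\operatorname{dist}\big(\gamma_k,\gamma(k/q^{2r})\big)=0 .$$

**Proof.** For existence, fix a small neighbourhood of $\gamma_0$ in which Lemma 4.4 applies. Choose $M$ larger than $C_0$ times the bound on $\eta_1$ from Lemma 5.2(a). By Lemma 5.5(a), the iterates remain $M$-tame until time $\tau(M)$ or until they leave the neighbourhood. By equicontinuity, the exit times cannot tend to zero. Lemma 5.5(b) gives a solution, which is stable by Lemma 4.4 and unique by Lemma 5.4.

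Now let a stable solution on $[0,T]$ be given. By compactness there is $\delta>0$ such that lifts within $2\delta$ of any one $\gamma(s)$ take values in a compact regular set and satisfy (9) with fixed constants. Let $L$ bound $|dJ/ds|$, using (19), and let $M$ be large. Let $k^*\ge1$ be the first index at which

$$\operatorname{dist}(\gamma_k,\gamma(s_k))>\delta,\qquad\text{or}\qquad\eta_k>M,\qquad\text{or}\qquad s_{k+1}>T .$$

Consider any sequence $h\to0$ along which $s_{k^*}\to s^*$. By Lemmas 5.5 and 5.4, the iterates up to and including $k^*$ converge uniformly to the given solution. This excludes the first alternative for small $h$.

If $s^*<\tau$, then $\eta_{k^*}\le C_0\eta_1<M$. Otherwise the cost lost between the times $s^*-\tau/2$ and $s_{k^*}$ is at most $L\tau/2+o(1)$. Some index $k$ in that range then has $d_k\le(L+1)h^{2r}$. By (14) and Lemma 5.5(a),

$$\eta_{k^*}\le C_0C\sqrt{L+1}.$$

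This bound does not depend on $M$, so a large $M$ excludes the second alternative. Hence $s^*=T$, and the theorem follows. □

## 6 Applications

For Riemannian geodesics, $r=1$ and (18) is the heat flow $2\partial_sx=\nabla_t\dot x$ of Eells and Sampson [6]. Underactuated systems give flows of higher order.

### 6.1 The van der Pol system

The test problem of [10] has $x=(y,\dot y)$, $V=\frac12|x|^2$ and

$$u=\ddot y+(y^2-1)\dot y+y .$$

It is of the form (3) with $r=2$. Assumption 1 holds because $\frac{d}{dt}|x|^2\le3|x|^2+u^2$. By Corollary 5.1, for almost every target the worst-case iteration count has exact order $q^4\log(1/\varepsilon)$.

Every feasible $y\in H^4$ has a stable balanced lift, and the limit flow is

$$24\,\partial_sy=-\big(\ddot u-(y^2-1)\dot u+u-\ddot y+y\big),$$

with $y$ and $\dot y$ fixed at both ends. The leading term on the right is $-\partial_t^4y$.

### 6.2 The Heisenberg group

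Take $f=0$, $V=0$ and

$$Y_1=\partial_1-\tfrac12x_2\partial_3,\qquad Y_2=\partial_2+\tfrac12x_1\partial_3,\qquad Y_3=\partial_3 .$$

Then $r=2$ and $\mathcal M=|u|^2$, and (F) holds for distinct end points. Let $k$ now denote the curvature of the planar projection, and $\ell$ its arc length. By (2), a trajectory has a regular balanced lift exactly when it has constant speed $v>0$ and $k\in H^1$. In that case $\psi\cdot Y_3=-vk$ and $e=-v^2k_\ell$.

A variation whose planar normal component is $U$ satisfies $\dot\xi_3=-vU$. The fast variations are therefore the infinitesimal reparametrizations $y=\varphi\dot x$. Applying (1) to $x(t+\lambda\varphi(t))$ gives $Q=v^2\int\dot\varphi^2$. So all these lifts are stable.

Equation (18) reads $24\,(Y^{-1}\partial_sx)_3=v^4k_\ell$. The planar curve thus moves with normal velocity

$$U=-\frac{v^4}{24}\,k_{\ell\ell}.$$

By Theorem 5.3, Birkhoff's curve shortening in the Heisenberg group, started from such a curve with its ends fixed, converges to Mullins's curve diffusion flow [12], up to a change of time. The convergence holds on every interval on which (18) has a solution.

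### 6.3 Further comments on partitions and regularity

For the systems of Example 1, no dynamic partition into short intervals improves the exponent.

**Proposition 6.1** *Consider (3) with $r_1=r$, under Assumption 1. Start from a feasible trajectory of cost at most $J_0$. Make finitely many successive replacements by optimal arcs, on arbitrary intervals of lengths $\rho_1,\rho_2,\dots$. If the first output changes in total by $\Delta y_1$, then*

$$\sum_j\rho_j^{2r+1}\ge c\,\|\Delta y_1\|_{L^1}^2 .$$

**Proof.** Since $\Delta y_1$ is bounded, we may assume that all $\rho_j$ are small. Put $z=(y_l^{(r_l)})_l$. The running cost is $\frac12|G_0^{-1}(z-b)|^2+V$, and the constraints are linear in $(x,z)$.

Let $(\delta x,\delta z)$ be the change in the $j$-th replacement, so that $|\delta x|\le C\rho_j^{1/2}\|\delta z\|$. Along the segment joining the two arcs, $x$ is bounded and $z$ is bounded in $L^2$. The second derivative of the cost along this segment is at least

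$$c\|\delta z\|^2-C\int\big((1+|z|)|\delta x||\delta z|+(1+|z|^2)|\delta x|^2\big)dt\ge\tfrac c2\|\delta z\|^2 .$$

The first derivative vanishes at the optimal arc, so the saving $\Gamma_j$ is at least $\frac c4\|\delta z\|^2$. Integrating $r$ times gives $\|\delta y_1\|_{L^1}\le C\rho_j^{r+1/2}\Gamma_j^{1/2}$. Sum over $j$, and use the Cauchy–Schwarz inequality with $\sum\Gamma_j\le J_0$. □

For these systems, therefore, only longer intervals can reduce the order of the work. This supports the progressive reduction of $q$ used in [10].

Finally, the regularity hypothesis cannot simply be omitted.

**Example 3 (Stalling)** Let $V=0$, $\dot y=u$ and $\dot z_{ab}=t^ay^b$, for $a\ge0$, $b\ge1$ and $a+b\le4$. Assumptions 1 and 2 hold for reachable targets and large $J_0$, with $r=5$, but no point is regular. Let the graph of $y$ be a polygon with four edges on distinct lines.

For large $q$, each window contains at most one corner, between lines $y=\ell_1(t)$ and $y=\ell_2(t)$, say. If it contains none, take $\ell_1=\ell_2$. The end points of an arc determine $\int(y-\ell_1)^2(y-\ell_2)^2dt$, which here is zero. So the given arc is the only one with its end points, and leapfrog never moves.

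Nevertheless the trajectory violates the PMP. The jumps of $u$ force the cost multiplier to vanish, and then the costate of $y$ vanishes too. The remaining costates are constant, and the polynomial $\sum b\,\psi_{ab}t^ay^{b-1}$, of degree at most three, vanishes on four distinct lines. Hence all multipliers are zero. □
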